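# Four Actions Can Be Enough: When Does JEPA Identify Causal Mechanisms in Any Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-conditioned joint-embedding predictive architecture (JEPA) is known to recover $d$ latent causal variables when $2d+1$ actions satisfy a full-rank variability condition. We prove identifiability under a strictly weaker condition, which **four actions can satisfy for every $d$**. Under this condition, the learned predictor consists of the true transition mechanisms, up to permutation and one-dimensional changes of variable. The encoder is component-wise up to a map that preserves every transition law, an ambiguity that the data cannot resolve. Each variable that the likelihood ratios determine is recovered individually, even when the others are not. The theorem contains the $2d+1$ result as a special case, and its hypotheses are explicit. In an additive-noise example, four actions identify all $d$ mechanisms, and $k+4$ actions recover any chosen $k$ variables.

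## 1 Introduction

A JEPA world model encodes observations and predicts the next representation from the current representation and an action (LeCun, 2022). Liu, Huang and Shi (2026, Theorem 3.3) show that an optimal JEPA recovers the latent causal variables component-wise. They assume that, at every state, a $2d\times2d$ matrix of log-density derivatives formed from $2d+1$ actions is invertible. Conditions of this kind are standard in nonlinear ICA (Hyvärinen et al., 2019).

If actions are the only source of variation, recovering the whole state does require their number to grow with $d$. With few actions, there are maps that mix the latent variables and preserve every transition law. This leaves open whether such maps are the only ambiguity. A learner with few actions might also explain the data by entirely different mechanisms.

> How many actions does JEPA need to learn the true mechanisms, and what ambiguity then remains in the states?

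Our contributions are as follows.

- In Sec. 3, we replace the $2d\times 2d$ rank condition by a weaker condition on the curves traced by the score functions. We identify the mechanisms and determine the remaining ambiguity in the encoder.
- In the same section, we derive a necessary and sufficient criterion for state recovery in this setting. We also show that the remaining ambiguity cannot be removed and that the degree bound in our condition cannot be relaxed to include equality.
- In Sec. 4, we give a nonparametric class of models in which four actions satisfy the condition in every dimension.

To our knowledge, earlier results for nonparametric mechanisms under unrestricted smooth mixing need a number of environments that grows with the number of changing variables. Appendix A discusses this work and the classical tools we use.

## 2 The Latent Model and Optimal JEPA Solutions

### 2.1 Setup: Mechanisms and Contexts

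We use the model of Liu et al. (2026). The state is $\mathbf s_t\in\mathbb R^d$ and the observation is $\mathbf x_t=\mathbf g(\mathbf s_t)$. A *context* is a point $c=(\mathbf s_{t-1},\mathbf a_{t-1})$ in the support of the law of the previous state and action. Transitions factorize as

$$p(\mathbf s\mid c)=\prod_{i=1}^d p_i(s_i\mid c),\qquad q_i(u,c):=\log p_i(u\mid c).$$

The family $\{p_i(\cdot\mid c)\}_c$ is the $i$-th *mechanism*.

A smooth encoder $\mathbf h$ gives $\mathbf z_t=\mathbf r(\mathbf s_t)\in(0,1)^d$, where $\mathbf r=\mathbf h\circ\mathbf g$. The predictor is a product of densities on $(0,1)$, which we write as a function of the context:

$$\tilde p(\mathbf z\mid c):=p_\phi\big(\mathbf z\mid\mathbf r(\mathbf s_{t-1}),\mathbf a_{t-1}\big)=\prod_{j=1}^d\tilde p_j(z_j\mid c),\qquad \tilde q_j:=\log\tilde p_j .$$

All $q_i$ and $\tilde q_j$ are finite, smooth in the first argument and jointly continuous.

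### 2.2 The Objective and Its Optima

For $\lambda\ge1$, the objective is

$$\mathcal L_\lambda=-\mathbb E\log p_\phi(\mathbf z_t\mid\mathbf z_{t-1},\mathbf a_{t-1})-\lambda H(\mathbf z_t).\tag{1}$$

We take both terms and $I(\mathbf s_t;c)$ to be finite. An encoder–predictor pair is *optimal* if it attains the lower bound $-I(\mathbf s_t;c)$. The proof of Liu et al. (2026) likewise uses attainment of this bound and a factorized, differentiable predictor.

**Lemma 2.1.** *Let the pair be optimal, and let $\mathbf r$ be smooth with Jacobian $J$. Then $\mathbf r$ carries $p(\cdot\mid c)$ to $\tilde p(\cdot\mid c)$, and for all $\mathbf s,c,c'$,*

$$\frac{p(\mathbf s\mid c)}{p(\mathbf s\mid c')}=\frac{\tilde p(\mathbf r(\mathbf s)\mid c)}{\tilde p(\mathbf r(\mathbf s)\mid c')},\tag{2}$$

$$p(\mathbf s\mid c)\le\tilde p(\mathbf r(\mathbf s)\mid c)\,|\det J(\mathbf s)|.\tag{3}$$

*In particular, $J$ is invertible everywhere. Equality holds in (3) on every open set $U$ such that $\mathbf r|_U$ is injective and $\mathbf r^{-1}(\mathbf r(U))=U$.*

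*Proof.* See Appendix C. ∎

## 3 Identifiability Analysis: When Few Actions Suffice

**Assumption 3.1.** The observation map $\mathbf g$ is a smooth embedding.

For contexts $c_0,\dots,c_m$, define

$$\gamma_i(u)=\big(q_i(u,c_\ell)-q_i(u,c_0)\big)_{\ell=1}^m\in\mathbb R^m .$$

A *contrast* is a function $K_\theta(\mathbf s)=\sum_i\theta\cdot\gamma_i(s_i)$ with $\theta\in\mathbb R^m$, that is, a linear combination of log-likelihood ratios. The *score curve* of variable $i$ is the projective curve $u\mapsto[\gamma_i'(u)]\in\mathbb{RP}^{m-1}$. Its image does not depend on how $s_i$ is parametrized.

**Assumption 3.2.** There is a smooth path $\sigma:\mathbb R\to\mathbb R^d$ whose coordinates $\sigma_i$ are diffeomorphisms of $\mathbb R$. Moreover, $\mathbb R$ is covered by open intervals $I$, each with a choice of contexts $c_0,\dots,c_m$ satisfying the following.

**(a)** Each $\gamma_i'$ is nonzero on $\sigma_i(I)$. There is a continuous family $(\theta^\tau)_{\tau\in I}$ such that $\sigma(\tau)$ is a nondegenerate critical point of $K_{\theta^\tau}$.

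**(b)** Call $i$ *isolated* if, for every $\tau\in I$, some contrast has zero gradient and Hessian $e_ie_i^\top$ at $\sigma(\tau)$. Consider the score curves of the non-isolated variables, restricted to the intervals $\sigma_i(I)$. Any two have contact of finite order wherever they meet. Every irreducible complex algebraic curve of degree $\delta$ contains arcs of fewer than $\delta/2$ of them.

Part (a) asks that one moving critical point pass through every value of every variable. It concerns a single path in the state space. Part (b) asks that different variables respond differently to the contexts. Its degree condition is automatic for score curves with no algebraic arc. It also holds for score curves on distinct irreducible algebraic curves of degree at least three.

We call $\sigma$ *peaked* if, for each $\tau$, some contrast $K$ has superlevel sets $\{K>K(\sigma(\tau))-\varepsilon\}$ that eventually lie in any given neighborhood of $\sigma(\tau)$ as $\varepsilon\downarrow0$. A *symmetry* is a smooth map $T:\mathbb R^d\to\mathbb R^d$ that carries $p(\cdot\mid c)$ to itself for every $c$.

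**Theorem 3.3.** *Let Assumptions 3.1 and 3.2 hold, and let the encoder and predictor be optimal for (1). Suppose that at least one of the following holds:*

- *(C1) the encoder is injective;*
- *(C2) the path $\sigma$ is peaked;*
- *(C3) at every state, the gradients of all contrasts span $\mathbb R^d$.*

*Then there are a permutation $\pi$ and diffeomorphisms $\rho_i:\mathbb R\to(0,1)$ with the following properties. Write $\boldsymbol\rho(\mathbf s)_{\pi(i)}=\rho_i(s_i)$.*

1. ***Mechanisms.*** *For every $i$ and every context $c$, the learned law $\tilde p_{\pi(i)}(\cdot\mid c)$ is the image of $p_i(\cdot\mid c)$ under $\rho_i$.*
2. ***Encoder.*** *We have $\mathbf z_t=\boldsymbol\rho(T(\mathbf s_t))$ for a symmetry $T$ that leaves every likelihood ratio unchanged.*
3. ***States.*** *If $s_i$ is a function of the likelihood ratios, then $z_{t,\pi(i)}=\rho_i(s_{t,i})$. Under (C3), this identity holds for every $i$.*

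*Proof.* See Appendix E. ∎

**Relation to the $2d+1$ condition.** Liu et al. (2026) assume that at each state the matrix $\mathbf L$ with rows $\gamma_1',\dots,\gamma_d',\gamma_1'',\dots,\gamma_d''$ is invertible for some $2d+1$ actions. The gradient and diagonal Hessian of a contrast can then be prescribed freely, with locally continuous $\theta$. So Assumption 3.2 holds with $\sigma(\tau)=(\tau,\dots,\tau)$ and every variable isolated, and (C3) holds as well. Their theorem is this case of part 3.

**Corollary 3.4.** *Let Assumptions 3.1 and 3.2 hold, with no restriction on encoders and predictors beyond Sec. 2.*

1. *If the likelihood ratios separate states, then $\mathbf r$ is component-wise up to permutation for every optimal pair.*
2. *Suppose some optimal $\mathbf r$ is a bijection onto $(0,1)^d$. Then all such $\mathbf r$ are component-wise up to permutation if and only if all diffeomorphic symmetries are.*

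**Proposition 3.5.**

1. *If transitions do not depend on the previous state and there are at most $d-1$ actions, then some diffeomorphic symmetry is not component-wise.*
2. *Theorem 3.3 becomes false if "fewer than $\delta/2$" is replaced by "at most $\delta/2$".*

*Proofs.* See Appendix F. ∎

**Implication: what JEPA learns from few actions.** Identifying mechanisms can take far fewer actions than identifying states. Part 1 of Theorem 3.3 determines, for instance, which actions change which mechanisms and the divergence that each change produces. It does so even when Proposition 3.5 rules out recovery of the whole state.

## 4 From Identifiability to Action Design: How Four Actions Suffice

We use a baseline action and three others. One pushes all variables, one narrows their distributions, and one affects them differently from each other.

**Proposition 4.1.** *Let four contexts give $\gamma_i'=(\alpha_i,\beta_i,\chi_i)$. Suppose that $\alpha_i>0$ and that $b_i=\beta_i/\alpha_i$ is a decreasing diffeomorphism of $\mathbb R$. Put $k_i=(\chi_i/\alpha_i)\circ b_i^{-1}$. Suppose that no $k_i$ is algebraic on an interval, and that no difference $k_i-k_l$ with $i\ne l$ vanishes to infinite order at a point. Then Assumption 3.2 and (C2) hold.*

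*Proof.* Take $I=\mathbb R$, $\sigma_i=b_i^{-1}$ and $\theta^\tau=(-\tau,1,0)$. The function $\theta^\tau\cdot\gamma_i'=\alpha_i(b_i-\tau)$ has a single zero, at $\sigma_i(\tau)$, and its derivative there is negative. Thus each summand of $K_{\theta^\tau}$ increases strictly up to $\sigma_i(\tau)$ and decreases strictly afterwards. This gives (a) and (C2). The score curves are the graphs $\tau\mapsto[1:\tau:k_i(\tau)]$, which gives (b). ∎

**An action-modulated additive-noise model.** Let

$$s_{t,i}=f_i(\mathbf s_{t-1})+\mu_i(a)+\epsilon_{t,i}/\omega_i(a),$$

where $f_i$ is any continuous function and the independent noises have density proportional to $e^{-\cosh u}$. Suppose that the following actions are available at some common previous state.

| Action | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\mu_i$ | $-1$ | $1$ | $0$ | $0$ |
| $\omega_i$ | $1$ | $1$ | $2$ | $i+\sqrt2$ |

With $u=s_i-f_i$ and $\omega=i+\sqrt2$, we get

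$$\alpha_i=2\sinh1\cosh u,\qquad b_i=\frac{-4\sinh u+\cosh1\tanh u+\sinh1}{2\sinh1},\qquad \chi_i=\sinh(u+1)-\omega\sinh(\omega u).$$

Since $\cosh1<4$, the function $b_i$ is a decreasing diffeomorphism. Each $k_i$ is real-analytic, and $|k_i(\tau)|\asymp|\tau|^{\,i+\sqrt2-1}$ as $\tau\to-\infty$. These exponents are distinct, so the differences $k_i-k_l$ vanish only to finite order. They are also irrational, whereas algebraic functions have rational growth exponents. Proposition 4.1 therefore applies.

**Implication: the action budget.** In this model, every optimal pair recovers all $d$ mechanisms from four actions. This includes constant $f_i$, when there are only four transition laws in total and the $2d\times2d$ condition fails for every $d\ge2$.

Now add an action that agrees with action $0$ except that $\mu_i=1$ for one index $i$. Its likelihood ratio to action $0$ is a strictly increasing function of $s_i$ alone, so part 3 of Theorem 3.3 recovers $s_i$. Thus $k+4$ actions recover any chosen $k$ variables, whatever $d$ is, although the actions change all $d$ mechanisms. The learner is not told which variables the actions target.

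## 5 Conclusion

Under an explicit condition on score curves, an optimal JEPA learns the true mechanisms, and its encoder is component-wise up to a symmetry of the transition laws. Four actions can meet this condition in any dimension. Further variation is needed only to remove symmetries, and it can be supplied one variable at a time.

# Appendix

## A Related Work

**Identifiability of JEPA.** Klindt et al. (2026) and Zhang et al. (2026) recover Gaussian latent states up to an orthogonal map. Zheng et al. (2026) use additional regularization to recover individual latents. Wang and Gao (2026) remove the rotation for Gaussian factors with distinct timescales. The closest work is Liu et al. (2026), whose model, objective and information decomposition we use.

**Nonlinear ICA and causal representation learning.** The $2d+1$ condition is due to Hyvärinen et al. (2019). Khemakhem et al. (2020) treat exponential families, and Yao et al. (2022) draw the variation from past states. Kong et al. (2022) need $2n+1$ domains when $n$ variables change. Montagna (2025) identifies the graph of observed variables with Gaussian noise from a constant number of environments, also using Hessians of log-likelihood ratios. Our target is different: the one-dimensional mechanisms of latent variables.

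**Translation manifolds and web geometry.** Passing from an identity between two sums of curves to their tangent directions, and then applying the converse of Abel's theorem, is the classical approach to the Lie–Wirtinger theorem (see Little, 1983). There, $d$ curves generate a hypersurface in dimension $d+1$. We apply the idea at critical points of contrasts, where the ambient dimension can be three for every $d$, and combine it with a count of curves. Gyotoku (2026) uses web geometry to study independence-preserving maps of two variables. The map in Proposition 3.5(2) and its independence property come from Croydon and Sasada (2020); see also Sasada and Uozumi (2022).

## B Limitations

The results concern exact population optima of (1). They do not cover finite samples or the contrastive surrogate used in practice. We do not prove that four is the least number of actions for which mechanisms can be identified, or that Assumption 3.2 is necessary.

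The score curve of a Gaussian mechanism lies on a line, so Gaussian variables are covered only when isolated. Finally, mechanisms are identified as functions of the context. Reading the graph among latent variables from the predictor also requires recovery of the parent variables.

## C Proof of Lemma 2.1

Let $Q_c$ be the law of $\mathbf z_t$ given $c$. Splitting the cross-entropy gives

$$\mathcal L_\lambda+I(\mathbf s_t;c)=\big[I(\mathbf s_t;c)-I(\mathbf z_t;c)\big]+\mathbb E\,D_{\rm KL}\big(Q_c\,\|\,\tilde p(\cdot\mid c)\big)+(\lambda-1)\big(-H(\mathbf z_t)\big).$$

All three terms are nonnegative, so they vanish at an optimal pair. The second gives $Q_c=\tilde p(\cdot\mid c)$ for almost every $c$. Continuity and Scheffé's lemma extend this to every context.

The first term shows that $\mathbf s_t$ and $c$ are independent given $\mathbf z_t$. Hence, with $p(\mathbf s)$ and $\tilde p(\mathbf z)$ denoting the marginal densities,

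$$p(\mathbf s\mid c)/p(\mathbf s)=\tilde p(\mathbf r(\mathbf s)\mid c)/\tilde p(\mathbf r(\mathbf s))$$

almost everywhere. Dividing the identities for $c$ and $c'$ and using continuity gives (2).

For any ball $B$, the inclusion $B\subset\mathbf r^{-1}(\mathbf r(B))$ and the area formula give

$$\int_Bp(\mathbf s\mid c)\,d\mathbf s\le\int_{\mathbf r(B)}\tilde p(\mathbf z\mid c)\,d\mathbf z\le\int_B\tilde p(\mathbf r(\mathbf s)\mid c)\,|\det J|\,d\mathbf s .$$

Shrinking $B$ proves (3). Both inequalities are equalities for $B\subset U$ when $U$ is as in the lemma. ∎

## D A Converse of Abel's Theorem

The following lemma is classical. It goes back to Lie and Darboux; see Griffiths (1976), Wood (1984) and Henkin and Passare (1999). We include the argument by traces to cover smooth real arcs. We identify $\theta\in\mathbb R^m\setminus\{0\}$ with the hyperplane that it defines.

**Lemma D.1.** *Let $m\ge3$. Let smooth arcs $X_1,\dots,X_n\subset\mathbb{RP}^{m-1}$ meet a hyperplane $\theta^0$ transversally at distinct points. For $\theta$ near $\theta^0$, let $x_k(\theta)$ be the intersection of $X_k$ with $\theta$. Suppose that $\sum_kF_k(x_k(\theta))$ is constant, where $F_k$ is smooth on $X_k$ and $dF_k$ never vanishes.*

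*Then each arc, near $x_k(\theta^0)$, lies on an irreducible algebraic curve. Such a curve, of degree $\delta$, contains exactly $\delta$ of these arcs.*

*Proof.* Extend $\theta^0$ to a basis $\theta^0,\dots,\theta^{m-1}$ with $\theta^1$ nonzero at all $n$ points. Use affine coordinates $\xi_\ell=\theta^\ell/\theta^1$, chosen so that $\xi_2$ separates the points.

The intersection $x_k(a,b)$ with the hyperplane $\xi_0+\sum_{\ell\ge2}a_\ell\xi_\ell=b$ satisfies $\partial_{a_\ell}x_k=-\xi_\ell(x_k)\,\partial_bx_k$. For a polynomial $f$ in $\xi_2,\dots,\xi_{m-1}$, put

$$U_f(a,b)=\sum_k\int_{x_k(0,0)}^{x_k(a,b)}f\,dF_k .$$

Then $\partial_{a_\ell}U_f=-\partial_bU_{\xi_\ell f}$ and $U_1=0$. Consequently $\partial_b^{|\nu|}U_{\xi^\nu}=(-\partial_a)^\nu U_1=0$ for every multi-index $\nu$. Setting $a=0$, we find that

$$u_f(b)=\sum_kf(x_k(b))\,w_k(b),\qquad w_k=\frac{dF_k}{db}\ne0,$$

is a polynomial in $b$ for every $f$.

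Let $t_k(b)=\xi_2(x_k(b))$ and $P(b,t)=\prod_k(t-t_k(b))$. The identities $\sum_kw_kt_k^{\,i}P(b,t_k)=0$, for $0\le i<n$, form a linear system for the non-leading coefficients of $P$. Its entries and right-hand sides are polynomials $\pm u_f$. Its determinant is $\prod_kw_k\prod_{k<l}(t_k-t_l)^2\neq0$. So $P$ has coefficients rational in $b$, and its simple roots $t_k$ are analytic near $0$.

The polynomial in $t$

$$N_f(b,t)=\sum_kf(x_k)\,w_k\,\frac{P(b,t)}{t-t_k}$$

also has coefficients rational in $b$, because they are combinations of the moments $u_{f\xi_2^i}$ and the coefficients of $P$. We have $N_1(b,t_k)\ne0$ and $f(x_k)=N_f(b,t_k)/N_1(b,t_k)$. Taking $f=\xi_\ell$ shows that the arcs are analytic and lie on a birational image $C$ of the plane curve $P=0$. Every component of $C$ contains an arc, and the function $b=\theta^0/\theta^1$ has total degree $n$ on $C$.

The curve $C$ is the Zariski closure of the germs of the arcs, so it does not depend on the basis. By transversality, $C\cap\{\theta^0=0\}$ is finite. Repeat the construction with $\theta^1$ nonzero on this finite set. The degree of $b$ then equals $\deg C$, so $\deg C=n$.

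A component containing $n'$ arcs meets $\theta^0$ in at least $n'$ points and so has degree at least $n'$. Summing over components forces equality in each case. ∎

## E Proof of Theorem 3.3

**Proof sketch.** The proof has five steps.

- **Step I** evaluates the likelihood-ratio identity at critical points of contrasts.
- **Step II** matches true and learned variables locally. Failure to match would require more than $d$ learned score curves.
- **Step III** shows that any additive identity along these critical points holds term by term.
- **Step IV** extends the matching to all contexts and along the whole path.
- **Step V** uses the Jacobian identity to match the densities.

### Step I: Critical points of contrasts

Fix $\tau_0$, an interval $I\ni\tau_0$ from Assumption 3.2, and its contexts. Define $\eta_j$ from $\tilde q_j$ as $\gamma_i$ was defined from $q_i$. By (2),

$$\sum_i\gamma_i(s_i)=\sum_j\eta_j(r_j(\mathbf s)),\qquad\text{and hence}\qquad\gamma_i'=\sum_jJ_{ji}\,\eta_j'.\tag{4}$$

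Let $\mathbf s$ be a critical point of $K_\theta$. Since $J$ is invertible, $\theta\cdot\eta_j'(r_j(\mathbf s))=0$ for all $j$. Differentiating again gives

$$\operatorname{diag}(\theta\cdot\gamma_i'')=J^\top\operatorname{diag}(\theta\cdot\eta_j'')\,J\qquad\text{at }\mathbf s.\tag{5}$$

For $\theta$ in a small ball $\mathcal N$ centered at $\theta^{\tau_0}$, the implicit function theorem gives a smooth nondegenerate critical point $\mathbf s(\theta)$. It satisfies $\mathbf s(\theta^\tau)=\sigma(\tau)$ for $\tau$ near $\tau_0$, and

$$\nabla s_i(\theta)=-\frac{\gamma_i'}{\theta\cdot\gamma_i''}\ne0.\tag{6}$$

Put $\mathbf z(\theta)=\mathbf r(\mathbf s(\theta))$. By (5), $z_j(\theta)$ is a nondegenerate critical point of $\theta\cdot\eta_j$. We shrink $\mathcal N$ finitely many times below.

### Step II: Local matching

We claim that, for some permutation $\pi$, the maps $\rho_i:=r_{\pi(i)}\circ\sigma\circ\sigma_i^{-1}$ satisfy

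$$\eta_{\pi(i)}\circ\rho_i=\gamma_i+\text{const}\qquad\text{near }\sigma_i(\tau_0).\tag{7}$$

Whenever (7) holds for an index $i$, we have $\rho_i'\ne0$ because $\gamma_i'\neq0$. Local uniqueness of nondegenerate critical points then gives

$$z_{\pi(i)}(\theta)=\rho_i(s_i(\theta))\qquad\text{on }\mathcal N.\tag{8}$$

*Isolated variables.* Let $i$ be isolated. Apply (5) at $\sigma(\tau)$ to the contrast with Hessian $e_ie_i^\top$. The diagonal matrix on the right has rank one, so some row $j$ of $J$ is a multiple of $e_i^\top$.

Next apply (5) to $\theta^\tau$. It shows that $J\operatorname{diag}(\theta^\tau\cdot\gamma_l'')^{-1}J^\top$ is diagonal. The $(j,j')$ entry of this matrix is $J_{ji}J_{j'i}/(\theta^\tau\cdot\gamma_i'')$, so $J_{ji}$ is also the only nonzero entry in column $i$.

By continuity, $j$ is constant for $\tau$ near $\tau_0$. Set $\pi(i)=j$. Then $\rho_i'=J_{ji}$ along the path, and (4) gives (7). Distinct isolated variables receive distinct indices.

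*The remaining variables.* Let $R$ and $R'$ be the sets of remaining true and learned indices, so $|R|=|R'|$. Assume that $R\neq\emptyset$. Then Assumption 3.2 forces $m\ge3$. By (7) and (8), the isolated terms cancel from (4), leaving

$$\sum_{i\in R}\gamma_i(s_i(\theta))-\sum_{j\in R'}\eta_j(z_j(\theta))=\text{const}\qquad\text{on }\mathcal N.\tag{9}$$

If $\eta_j'(z_j(\theta))=0$ at some $\theta$, then that point is critical for all nearby contrasts, so $z_j$ is locally constant. The set of such $\theta$ is thus open and closed in $\mathcal N$. Such an index $j$ contributes a constant to (9), and we set it aside.

For all other indices, define

$$x_i(\theta)=[\gamma_i'(s_i(\theta))],\qquad y_j(\theta)=[\eta_j'(z_j(\theta))].$$

By nondegeneracy, each of these score curves is locally an embedded arc that meets the hyperplane $\theta$ transversally at the displayed point.

On a dense open subset of $\mathcal N$, any two of these maps either agree locally or take different values. Near a point of this subset, group the indices into classes of locally equal maps. Each class determines an arc $X$. By the finite-contact condition, it contains at most one true index.

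The signed terms of (9) in a class sum to a smooth function $\Gamma_X:X\to\mathbb R^m$. Its derivative at $x\in X$ lies on the line represented by $x$. Passing to a smaller dense open set, we may assume that each $d\Gamma_X$ is locally either identically zero or nowhere zero. Call the class *active* in the second case.

Suppose that some class is active. Choose a vector $v$ that is orthogonal to none of the finitely many class points. Lemma D.1 applies to the active arcs with $F_X=v\cdot\Gamma_X$. We now compare the numbers of true and learned indices.

- An inactive class containing a true index must also contain a learned index, since $\gamma_i'\ne0$.
- An irreducible curve of degree $\delta$ supplied by Lemma D.1 carries $\delta$ active classes. If $n$ of them contain a true index, then $n<\delta/2$ by Assumption 3.2(b). The other classes on this curve contain at least $\delta-n>n$ learned indices.

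Summing gives $|R'|>|R|$, a contradiction. So no class is active. The first count then shows that every class consists of one true and one learned index, and that no index was set aside.

Thus, near each point of a dense open subset of $\mathcal N$, there is a bijection $\pi:R\to R'$ with

$$y_{\pi(i)}=x_i,\qquad d\big[\gamma_i(s_i(\theta))-\eta_{\pi(i)}(z_{\pi(i)}(\theta))\big]=0.\tag{10}$$

By finite contact, the maps $x_i$ have pairwise different jets of some finite order at $\theta^{\tau_0}$. Each $y_j$ shares that jet with at most one $x_i$. Its jet differs from those of the other $x_l$ throughout a neighborhood of $\theta^{\tau_0}$. After shrinking $\mathcal N$, only one bijection can therefore occur, and (10) holds on all of $\mathcal N$ by continuity. Substituting $\theta=\theta^\tau$ proves (7).

### Step III: Additive identities hold term by term

**Claim.** *If smooth functions $A_i$ make $\sum_iA_i(s_i(\theta))$ constant on a ball centered at $\theta^{\tau_0}$, then each $A_i$ is constant near $\sigma_i(\tau_0)$. These neighborhoods depend on the ball but not on the $A_i$.*

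By (6),

$$\sum_l\frac{A_l'\,\gamma_l'}{\theta\cdot\gamma_l''}=0.$$

Let $i$ be isolated, and let $\tau$ be near $\tau_0$. Add to $\theta^\tau$ a small multiple of the contrast with zero gradient and Hessian $e_ie_i^\top$. The critical point stays at $\sigma(\tau)$, and only the $i$-th denominator changes. Hence $A_i'(\sigma_i(\tau))=0$.

On a smaller ball, the sum over $R$ is therefore constant. On a dense open subset of that ball, the points $x_i$ are distinct, and each $A_i'$ is locally either zero or nowhere zero. If some $A_i'$ were nonzero, Lemma D.1 would give an irreducible curve of degree $\delta$ containing arcs of $\delta$ true score curves. This contradicts Assumption 3.2(b). The claim follows by continuity.

### Step IV: Global matching

For any context $c$, define

$$A_{i,c}(u)=\tilde q_{\pi(i)}(\rho_i(u),c)+\log|\rho_i'(u)|-q_i(u,c).$$

By (2) and (8),

$$\sum_i(A_{i,c}-A_{i,c'})(s_i(\theta))=0\qquad\text{on }\mathcal N.$$

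Step III shows that each $A_{i,c}-A_{i,c'}$ is constant near $\sigma_i(\tau_0)$.

Say that $j$ *matches* $i$ at $\tau_0$ if, on some neighborhood of $\tau_0$, the function

$$\tau\mapsto\log\frac{\tilde p_j(r_j(\sigma(\tau))\mid c)}{\tilde p_j(r_j(\sigma(\tau))\mid c')}-\log\frac{p_i(\sigma_i(\tau)\mid c)}{p_i(\sigma_i(\tau)\mid c')}$$

is constant for all contexts $c,c'$. This notion does not depend on $I$ or its contexts, and it persists at nearby $\tau$. We have just shown that $\pi(i)$ matches $i$.

No $j$ can match two indices $i\ne l$. Otherwise $\gamma_i\circ\sigma_i-\gamma_l\circ\sigma_l$ would be locally constant. If neither index is isolated, this contradicts finite contact. If, say, $i$ is isolated, pair the difference with the contrast having zero gradient and Hessian $e_ie_i^\top$ at $\sigma(\tau_0)$. Differentiating twice gives $\sigma_i'(\tau_0)^2=0$, again a contradiction.

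So $\pi$ is uniquely determined and locally constant in $\tau_0$, and hence constant on $\mathbb R$. Each $\rho_i$ is now a smooth injection $\mathbb R\to(0,1)$ with nonvanishing derivative, and $\boldsymbol\rho\circ\sigma=\mathbf r\circ\sigma$. The differences $A_{i,c}-A_{i,c'}$ are constants on $\mathbb R$ whose sum over $i$ is zero. Therefore, for all $\mathbf s$,

$$\frac{\tilde p(\boldsymbol\rho(\mathbf s)\mid c)}{\tilde p(\boldsymbol\rho(\mathbf s)\mid c')}=\frac{p(\mathbf s\mid c)}{p(\mathbf s\mid c')}=\frac{\tilde p(\mathbf r(\mathbf s)\mid c)}{\tilde p(\mathbf r(\mathbf s)\mid c')}.\tag{11}$$

### Step V: Matching the densities

First suppose (C3). By (2), near any point $\mathbf r(\mathbf s)$, some $d$ learned log-likelihood ratios form a coordinate system. By (11), the closed set $\{\mathbf r=\boldsymbol\rho\}$ is then also open. It contains the path $\sigma$, so $\mathbf r=\boldsymbol\rho$ everywhere. This proves the last statement of part 3, and it implies (C1).

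Under (C1), equality holds in (3) everywhere. Under (C2), take $U=\{K>K(\sigma(\tau_0))-\varepsilon\}$. By (2), $K$ is a function of $\mathbf r$, so $\mathbf r^{-1}(\mathbf r(U))=U$. For small $\varepsilon$, the local diffeomorphism $\mathbf r$ is injective on $U$. In every case, then, equality holds in (3) near $\sigma(\tau_0)$.

At $\mathbf s(\theta)$, differentiating (7) twice gives $\theta\cdot\gamma_i''=(\rho_i')^2\,\theta\cdot\eta_{\pi(i)}''$. Taking determinants in (5) yields

$$|\det J(\mathbf s(\theta))|=\prod_i|\rho_i'(s_i(\theta))|.$$

The equality in (3) now reads $\sum_iA_{i,c}(s_i(\theta))=0$ for $\theta$ near $\theta^{\tau_0}$. Apply Step III at every $\tau_0$. Each $A_{i,c}$ is a constant $\kappa_{i,c}$ on $\mathbb R$, and $\sum_i\kappa_{i,c}=0$. Exponentiating and integrating gives

$$e^{\kappa_{i,c}}=\int_{\rho_i(\mathbb R)}\tilde p_{\pi(i)}(v\mid c)\,dv\le1 .$$

Hence every $\kappa_{i,c}$ is zero. The open interval $\rho_i(\mathbb R)$ has full mass under a positive density, so it equals $(0,1)$. This proves part 1.

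Put $T=\boldsymbol\rho^{-1}\circ\mathbf r$. Both $\mathbf r$ and $\boldsymbol\rho$ carry $p(\cdot\mid c)$ to $\tilde p(\cdot\mid c)$, so $T$ is a symmetry. By (11), it leaves every likelihood ratio unchanged. This proves part 2. If $s_i$ is a function of these ratios, then $T(\mathbf s)_i=s_i$, which completes part 3. ∎

## F Proofs of Corollary 3.4 and Proposition 3.5

**Corollary 3.4(1).** If the likelihood ratios separate states, (2) shows that $\mathbf r$ is injective. Part 3 of Theorem 3.3 then applies to every variable.

**Corollary 3.4(2).** A bijective optimal $\mathbf r$ is a diffeomorphism by Lemma 2.1. By Theorem 3.3, it equals $\boldsymbol\rho\circ T$ for a diffeomorphic symmetry $T$. This proves the "if" direction.

Conversely, let $T$ be any diffeomorphic symmetry. Use the representation $\mathbf r\circ T$, and precompose the predictor's state input with $\mathbf r\circ T^{-1}\circ\mathbf r^{-1}$. Neither $\tilde p(\cdot\mid c)$ nor the joint law of $(\mathbf z_t,c)$ changes, so the new pair is optimal. If both $\mathbf r$ and $\mathbf r\circ T$ are component-wise up to permutation, so is $T$. ∎

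**Proposition 3.5(1).** We use a measure-preserving flow, in the spirit of Hyvärinen and Pajunen (1999). There are at most $d-2$ log-likelihood ratios relative to a fixed action. Near a point where their joint differential has maximal rank, choose coordinates $w$ in which none depends on $w_{d-1}$ or $w_d$.

Let $f$ be the density under the fixed action in these coordinates. Let $\psi\not\equiv0$ be smooth with compact support in the chart. The flow of

$$f^{-1}\big(\partial_{w_d}\psi\;\partial_{w_{d-1}}-\partial_{w_{d-1}}\psi\;\partial_{w_d}\big)$$

preserves $f\,dw$ and all the ratios, so it consists of symmetries. For small nonzero time, it differs from the identity but equals it outside a compact set. No component-wise map has this property, even up to permutation.

**Proposition 3.5(2).** Let $d=2$, $\lambda=1$ and $\mathbf s=(\log x,\log y)$. Take four affinely independent actions $(\nu,\alpha,\beta)$ with $\alpha,\beta>0$. Let the transition density with respect to $d\mathbf s$ be proportional to

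$$(xy)^\nu\exp\big[-\alpha(x+1/y)-\beta(1/x+2y)\big].$$

In the coordinates $(\nu,\alpha,\beta)$, the contrasts $\theta^\tau=(\tau,1,1)$ have negative definite Hessians. Their maxima solve $x-1/x=\tau=2y-1/y$, which defines a peaked path satisfying Assumption 3.2(a).

The score curves are $[1:-x:1/x]$ and $[1:1/y:-2y]$. They are disjoint and lie on the distinct irreducible conics $\xi_1\xi_2=-\xi_0^2$ and $\xi_1\xi_2=-2\xi_0^2$. Thus Assumption 3.2(b) holds with "at most $\delta/2$".

Define

$$u=y\,\frac{1+2xy}{1+xy},\qquad v=x\,\frac{1+xy}{1+2xy}.$$

In the coordinates $(\log xy,\log x)$ and $(\log uv,\log v)$, this map is a shear. It is therefore a diffeomorphism that preserves area in logarithmic coordinates. Moreover,

$$xy=uv,\qquad x+1/y=2v+1/u,\qquad 1/x+2y=u+1/v .$$

So $u$ and $v$ are independent under every action. The bijective representation $\mathbf z=\big(u/(1+u),\,v/(1+v)\big)$, with its exact conditional law as predictor, is optimal.

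The score curve of $u$ is $[1:1/u:-u]$, which differs from both true score curves. Score curves are invariant under one-dimensional changes of variable, so part 1 of Theorem 3.3 fails. ∎
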